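# On the largest dimension at which the spectrum of an integrated covariance matrix can be inferred from noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Zheng showed how to estimate the spectral distribution of the integrated covariance matrix of a $p$-dimensional diffusion in Class $\mathcal C$ from $n$ noisy observations, when $p$ is of order $\sqrt n$. Their model normalizes the average eigenvalue and lets the largest one grow like a power of $p$. We determine how large $p$ can be in such a model. We assume a bounded drift, a scalar volatility bounded above and below, and i.i.d. noise that is independent of the price, with known variance and bounded fourth moment. For $p\ge\sqrt n$, the minimax risk in the bounded Lipschitz distance is of order $\min\{1,(p/\sqrt n)^{2/5}/\log p\}$. Uniformly consistent estimation is therefore possible if and only if $p=o(\sqrt n\,(\log n)^{5/2})$. The lower bound holds already for constant volatility and Gaussian noise. The usual pre-averaging window does not reach this limit: every estimator based on non-overlapping pre-averaged returns with a window of order $\sqrt n$ fails once $p$ is of order $\sqrt n(\log n)^2$. If the $q$th moment of the spectral distribution is bounded, $1\le q\le2$, the exponent $5/2$ becomes $1+3q/2$.

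## 1. Introduction and Main Results

### 1.1. Motivation

Let the log prices of $p$ assets follow
$$
dX_t=\mu_t\,dt+\gamma_t\Lambda\,dW_t,\qquad X_0=0,\quad t\in[0,1]. \tag{1.1}
$$
Here $W$ is a $p$-dimensional Brownian motion, $(\gamma_t)$ is scalar, and $\Sigma=\Lambda\Lambda^T$ has trace $p$. This is the structure of Class $\mathcal C$ of Zheng and Li (2011). The integrated covariance matrix is
$$
\mathrm{ICV}=\zeta\Sigma,\qquad \zeta=\int_0^1\gamma_t^2\,dt .
$$
Because of microstructure noise, the data are
$$
Y_i=X_{i/n}+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.2}
$$
The target is the empirical spectral distribution (ESD) $F^{\mathrm{ICV}}$, which puts mass $1/p$ at each eigenvalue.

Xia and Zheng (2014, 2018) give two procedures for this problem. One works for $p\asymp\sqrt n$, and the other for $p\asymp n^{1-\alpha}$ with $\alpha>1/2$. Their assumptions let $\|\Sigma\|$ grow polynomially in $p$, which matters because returns are driven by factors of very different strengths. With one observation per second over a trading day, $\sqrt n$ is about 150, so the restriction on $p$ is severe. We ask how far any method can relax it.

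The answer comes from an interaction between the large eigenvalues and the noise. In particular, it cannot be reached by reducing the data to $\sqrt n$ pre-averaged returns.

### 1.2. Pre-averaging

For a window $1\le k\le n/2$, put $m=\lfloor n/(2k)\rfloor$ and $h_k=(2k^2+1)/(3kn)$. The normalized non-overlapping pre-averaged returns are
$$
\widetilde Y_i=\frac1{k\sqrt{h_k}}\sum_{j=1}^k\big(Y_{(2i-1)k+j}-Y_{(2i-2)k+j}\big),\qquad i=1,\dots,m. \tag{1.3}
$$
Up to scaling and indexing, this is the version of the method of Jacod et al. (2009) that Xia and Zheng use. If $\mu\equiv0$, $\gamma\equiv1$ and the noise is i.i.d. $N(0,\sigma^2I)$ and independent of $X$, then the $\widetilde Y_i$ are i.i.d. $N(0,\Sigma+vI)$, where
$$
v=\frac{2\sigma^2}{kh_k}\asymp\frac n{k^2}. \tag{1.4}
$$
The customary choice $k\asymp\sqrt n$ gives $v\asymp1$.

### 1.3. Earlier work

For i.i.d. samples whose size is proportional to the dimension, El Karoui (2008) recovers the population spectrum by inverting the Marčenko–Pastur equation. Kong and Valiant (2017) show that $p^{1-o(1)}$ samples suffice when the eigenvalues are bounded by a constant. Their error bound is proportional to that constant, and it is uninformative under a polynomial bound on $\|\Sigma\|$. Their lower bounds, derived from Li, Nguyen and Woodruff (2014), concern individual moments.

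Recent lower bounds treat two neighbouring problems. Yang (2026) studies sketches of Schatten norms. Fanizza, O'Donnell and Wadhwa (2026) and Wang (2026) study the spectrum of a quantum state. We know of no earlier lower bound that determines the admissible dimension in (1.1)–(1.2).

Our proofs use several known ideas.

- The diagonalization of the noisy Gaussian experiment is that of Gloter and Jacod (2001).
- Moment matching goes back at least to Lepski, Nemirovski and Spokoiny (1999). Yang (2026) bounds total variation along a path of spectra with constant moments, as we do.
- Our estimator combines self-normalization (Zheng and Li, 2011), artificial noise that equalizes variances (Xia and Zheng, 2014, Remark 1.2), and minimization of a Marčenko–Pastur residual (El Karoui, 2008).
- The reduction of free deconvolution to Cauchy deconvolution is due to Arizmendi, Tarrago and Vargas (2020).

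The main new ingredient is a lower bound for samples with very unequal noise levels, Proposition 3.1, and the algebraic Lemma 3.3 behind it.

### 1.4. The largest dimension

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathbb C^+$ for the upper half-plane. The loss is the bounded Lipschitz distance, which metrizes weak convergence:
$$
d_{BL}(F,G)=\sup\Big\{\Big|\int f\,d(F-G)\Big|:\ \|f\|_\infty\le1,\ \mathrm{Lip}(f)\le1\Big\}.
$$

Fix $q\in[1,2]$, $\kappa\in(0,1)$, $M\ge3$ and $\sigma>0$. Estimators, and constants denoted by $c$ or $C$, may depend on these four numbers. Let $\mathcal P_q$ be the set of models (1.1)–(1.2) that satisfy the following.

**Assumption A.**

- **(A.i)** $W$ is a Brownian motion for a filtration $(\mathcal F_t)$. The processes $\mu,\gamma$ are progressively measurable, with $|\mu_t^j|\le M$ and $1/M\le\gamma_t^2\le M$.
- **(A.ii)** $\Lambda$ is deterministic, with $\operatorname{tr}\Sigma=p$, $\operatorname{tr}\Sigma^q\le Mp$ and $\|\Sigma\|\le Mp^\kappa$.
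- **(A.iii)** The $\varepsilon_i^j$ are i.i.d. and independent of $\mathcal F_1$, with mean $0$, variance $\sigma^2$ and fourth moment at most $M\sigma^4$.

For $q=1$ the moment condition is void, and (A.ii) is the type of condition used by Xia and Zheng.

Let $\mathcal G_q$ consist of the models with $\mu\equiv0$, $\gamma\equiv1$, Gaussian noise as in (A.iii), and
$$
\operatorname{tr}\Sigma=p,\qquad \operatorname{tr}\Sigma^q\le2p,\qquad \tfrac12I\le\Sigma\le(\log p)^2I. \tag{1.5}
$$
Then $\mathcal G_q\subset\mathcal P_q$ for large $p$. Finally, put
$$
y=\frac p{\sqrt n},\qquad \ell_*=y^{4/(2+3q)},\qquad k_*=\frac{n\ell_*^q}{p}=\sqrt n\;y^{-(2-q)/(2+3q)} .
$$

**Theorem 1.1.** *For all sufficiently large $p$ and all $n\le p^2$,*
$$
c\min\Big\{1,\frac{y^{2/(2+3q)}}{\log p}\Big\}
\le\inf_{\widehat F}\sup_{\mathcal G_q}\mathbb E\,d_{BL}(\widehat F,F^{\mathrm{ICV}})
\le\inf_{\widehat F}\sup_{\mathcal P_q}\mathbb E\,d_{BL}(\widehat F,F^{\mathrm{ICV}})
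\le C\min\Big\{1,\frac{y^{2/(2+3q)}}{\log p}\Big\},
$$
*where the infima are over all estimators based on $Y_1,\dots,Y_n$.*

Since $\log p=\log y+\frac12\log n$, the threshold follows at once.

**Corollary 1.1.** *Let $n\to\infty$ with $p\ge\sqrt n$. An estimator of $F^{\mathrm{ICV}}$ that is consistent uniformly over $\mathcal P_q$ exists if and only if*
$$
p=o\big(\sqrt n\,(\log n)^{1+3q/2}\big).
$$
*The same holds for $\mathcal G_q$. For $q=1$ the condition is $p=o(\sqrt n(\log n)^{5/2})$.*

**Remark 1.1.** In the upper bound, $\gamma$ may depend on every coordinate of $W$, whereas Xia and Zheng allow only $o(p)$ coordinates. On the other hand, (A.iii) is stronger than their noise assumptions. In particular, the upper bound does not cover the dependent noise allowed in their second procedure.

### 1.5. The choice of window

**Theorem 1.2.** *Let $p$ be sufficiently large, $n\le p^2$ and $1\le k\le n/2$. Every estimator $\widehat F$ based only on the returns (1.3) with window $k$ satisfies*
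$$
\sup_{\mathcal G_q}\mathbb E\,d_{BL}(\widehat F,F^{\mathrm{ICV}})\ge c\min\Big\{1,\frac{\sqrt{\ell_k}}{\log p}\Big\},
\qquad
\ell_k=\ell_*\max\Big\{\Big(\frac k{k_*}\Big)^{1/q},\Big(\frac{k_*}k\Big)^{2/(2+q)}\Big\}.
$$

When $\ell_*\le(\log p)^2$, the estimator $\widehat H$ of Section 2 uses only the window $\lceil k_*\rceil$ and attains the minimax rate over $\mathcal G_q$. So whenever consistent estimation is possible, $k_*$ is the only rate-optimal order for the window.

For $q=1$ we have $k_*=\sqrt n\,y^{-1/5}$, which is of order $\sqrt{n/\log n}$ at the threshold. A window $k\asymp\sqrt n$ has $\ell_k\asymp y$, and it fails as soon as $p\ge c\sqrt n(\log n)^2$.

**Remark 1.2.** Here is an informal account of the exponent for $q=1$. With $m$ pre-averaged returns, the noise variance is $v\asymp m^2/n$. The Marčenko–Pastur equation can be inverted stably only at spectral scales above
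$$
\ell\asymp \frac pm+v\sqrt{\frac pm}.
$$
The first term is caused by about $m$ eigenvalues of size $p/m$, and the second by the noise. The best choice of $m$ gives $\ell\asymp y^{4/5}$. Analytic continuation then gains a factor $\log p$ on the scale of the square roots of the eigenvalues. The lower bound shows that combining all sampling frequencies does no better.

Section 2 describes the estimator. Section 3 proves the theorems from six lemmas, and Section 4 concludes. The lemmas are proved in Appendix A, using the standard facts listed in Appendix B.

## 2. The estimation procedure

Write $\ell=\ell_*$. Since $d_{BL}\le2$, an estimator is needed only when $1\le\ell\le(\log p)^2$, and then $y\le(\log p)^4$. Take $k=\lceil k_*\rceil$, define $m$ and $v$ as in Section 1.2, and put $s=2Mv$. Then
$$
p/m\asymp\ell^q,\qquad s\asymp\ell^{1-q/2}. \tag{2.1}
$$
Let $\Pi$ be the projection onto $[1/M,M]$.

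**Step 1: remove the time variation.** Draw $\eta_1,\dots,\eta_m$ i.i.d. $N(0,I_p)$, independently of everything else, and set
$$
\widehat w_i=\Pi\big(|\widetilde Y_i|^2/p-v\big),\qquad
\widehat x_i=\widehat w_i^{-1/2}\,\widetilde Y_i+(s-v/\widehat w_i)^{1/2}\eta_i .
$$

**Step 2: fit the Marčenko–Pastur equation.** Let $\widehat X=(\widehat x_1,\dots,\widehat x_m)$. For $z\in\mathbb C^+$ put
$$
\widehat g(z)=\frac1m\operatorname{tr}\big(\widehat X^T\widehat X/m-zI\big)^{-1},\qquad \widehat u(z)=-1/\widehat g(z)\in\mathbb C^+ .
$$
Let $\mathcal H$ be the compact set of ESDs of matrices that satisfy (A.ii). For $H\in\mathcal H$ define
$$
\Phi_H(u)=u+\frac pm\int\frac{u(\lambda+s)}{u-\lambda-s}\,dH(\lambda),\qquad
\operatorname{Res}(H)=\sup_{z\in\mathcal D}\big|\Phi_H(\widehat u(z))-z\big| .
$$
Here $\mathcal D=\{z:|z|\le p^{\vartheta},\ \Im z\ge p^{-\vartheta}\}$, and $\vartheta>0$ is the constant of Lemma 3.5. Let $\widehat H$ be a measurable minimizer of $\operatorname{Res}$ over $\mathcal H$.

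**Step 3: restore the scale.** With $n_0=\lceil p^{1/4}\rceil$ and $i_l=\lfloor ln/n_0\rfloor$, let
$$
\widehat\zeta=\Pi\Big(\sum_{l=2}^{n_0}\big(|Y_{i_l}-Y_{i_{l-1}}|^2/p-2\sigma^2\big)\Big).
$$
The estimator $\widehat F$ is the image of $\widehat H$ under $\lambda\mapsto\widehat\zeta\lambda$.

The loss is convex in $\widehat F$, so averaging over the $\eta_i$ removes the randomization without increasing the risk. We make no claim about computational cost.

## 3. Proofs

Throughout, $p$ is sufficiently large.

### 3.1. The lower bounds

Both lower bounds follow from one result on Gaussian samples with unequal noise levels.

**Proposition 3.1.** *There is an absolute constant $\delta\in(0,1)$ with the following property. Fix $C_*\ge1$. Let $1\le\ell\le(\log p)^2$, $r=\lfloor p/(16\ell^q)\rfloor$ and $N=\lfloor\delta r\rfloor$. Let $m\le p^2$, and let $d_1,\dots,d_m>0$ satisfy*
$$
\omega:=\max\Big\{\max_{j>N}\frac1{d_j},\ \frac1N\sum_{j>N}\frac1{d_j}\Big\}\le C_*\ell^{q/2-1}, \tag{3.1}
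$$
*where $\omega=0$ if $m\le N$. Then, for $p\ge p_0(C_*)$, there are matrices $\Sigma_0,\Sigma_1$ that satisfy (1.5) and have the following two properties.*

1. *$d_{BL}(F^{\Sigma_0},F^{\Sigma_1})\ge c(C_*)\sqrt\ell/\log p$.*
2. *Let $O$ be a Haar orthogonal matrix. Given $O$, let $\mathbf v_j\sim N(0,O\Sigma_\theta O^T+d_jI)$, $j\le m$, be independent. The laws of $(\mathbf v_1,\dots,\mathbf v_m)$ for $\theta=0$ and $\theta=1$ are within $1/p$ in total variation.*

Note that the first $N$ observations may be essentially noiseless. In the proof we use
$$
L=c_0\ell,\qquad K=\lceil10\log p\rceil,\qquad t_*=10^{-3},\qquad R_0=\lfloor p/8\rfloor,\qquad R_1=R_2=r,
$$
where $c_0>0$ is small and depends only on $C_*$.

#### 3.1.1. A path of spectra

We write the eigenvalues as $\frac12+Lt_a$, $a=1,\dots,p$, and call $t_a$ the *level* of the index $a$.

**Lemma 3.1.** *If $c_0$ is small enough, there is a Lipschitz path $\theta\mapsto(t_a(\theta))_{a\le p}\in[0,\infty)^p$, $\theta\in[0,1]$, with the following properties.*

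1. *For each $t\in\{0,1,2\}$, a set of $R_t$ indices has constant level $t$. These three sets form the background. Every nonconstant level stays in $[0,t_*]$.*
2. *$\sum_at_a(\theta)^j$ is constant for $j=1,\dots,K$, and $\sum_a\int_0^1|\dot t_a|\,d\theta\le p^2$.*
3. *Each $\Sigma_\theta=\operatorname{diag}(\frac12+Lt_a(\theta))$ satisfies (1.5), and $d_{BL}(F^{\Sigma_0},F^{\Sigma_1})\ge c(c_0)\sqrt\ell/\log p$.*

#### 3.1.2. Multipliers of the characteristic function

Put $D=L^{-1}\operatorname{diag}(d_j+\frac12)$ and $\Omega_t=tI_m+D$. Let the *rows* $z_a\sim N(0,\Omega_{t_a})$, $a\le p$, be independent. Let $G=\sum_az_az_a^T$, and let $G_b$ be the part of this sum that comes from the background. For a real symmetric $m\times m$ matrix $\Theta$, define
$$
\Psi_t=i\Theta(I-i\Omega_t\Theta)^{-1},\qquad
\xi_a=\Omega_{t_a}^{-1}z_az_a^T\Omega_{t_a}^{-1}-\Omega_{t_a}^{-1}.
$$
Gaussian integration gives $\mathbb Ee^{iz_a^T\Theta z_a/2}=\det(I-i\Omega_{t_a}\Theta)^{-1/2}$, together with
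$$
\mathbb E\big[\xi_ae^{iz_a^T\Theta z_a/2}\big]=\Psi_{t_a}\,\mathbb Ee^{iz_a^T\Theta z_a/2},\qquad
\frac{\partial}{\partial t_a}\mathbb Ee^{iz_a^T\Theta z_a/2}=\tfrac12\operatorname{tr}(\Psi_{t_a})\,\mathbb Ee^{iz_a^T\Theta z_a/2}. \tag{3.2}
$$
For invertible $\Theta$ we have $\Psi_t=((i\Theta)^{-1}-D-tI)^{-1}$. Hence, by continuity, for every $\Theta$ the matrices $\Psi_t$ are complex symmetric and
$$
\Psi_t-\Psi_0=t\Psi_t\Psi_0=t\Psi_0\Psi_t. \tag{3.3}
$$

The next lemma realizes a polynomial in $(\Psi_0,\Psi_1,\Psi_2)$ as a weight on the background rows. Let $\Gamma_0,\Gamma_1,\Gamma_2$ be independent copies of $(\Gamma+\Gamma^T)/\sqrt2$, where $\Gamma$ is $m\times m$ with i.i.d. $N(0,1)$ entries. Put
$$
Z_t^*=\sqrt{2/R_t}\;\Omega_t^{-1/2}\Gamma_t\Omega_t^{-1/2},\qquad Z^*=(Z_0^*,Z_1^*,Z_2^*).
$$

**Lemma 3.2.** *Let $Q$ be a real polynomial in the entries of three symmetric matrices, homogeneous of degree at most $r/2$. There is a function $U_Q$ of the background rows such that $\mathbb EU_Q^2\le\mathbb EQ(Z^*)^2$ and, for all $\Theta$,*
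$$
\mathbb E\big[U_Qe^{i\operatorname{tr}(\Theta G_b)/2}\big]=Q(\Psi_0,\Psi_1,\Psi_2)\,\mathbb Ee^{i\operatorname{tr}(\Theta G_b)/2}.
$$

We need a small weight for $\Psi_0^K$. The obvious polynomial $Z_0^K$ is too large, because $Z_0^*$ is large in the coordinates that carry little noise. The relations (3.3) allow a better choice.

For a triple $Z=(Z_0,Z_1,Z_2)$ of complex symmetric matrices, separate the first $N$ coordinates from the others:
$$
Z_t=\begin{pmatrix}A_t&B_t\\B_t^T&S_t\end{pmatrix},\qquad S=S_0 .
$$
If $m\le N$, only $A_t$ is present and terms containing the other blocks are zero. Define
$$
\rho(Z)=\max_{t=1,2}\max\Big\{4\|A_t\|,\ \|S\|,\ \|B_tS\|^{1/2},\ \|B_tSB_1^T\|^{1/3},\ \frac{\|Z_0\|}p,\ \frac{\|Z_t\|}p\Big\}.
$$
Then $\rho(wZ)=|w|\rho(Z)$ for $w\in\mathbb C$.

**Lemma 3.3.** *There is an $m\times m$ matrix $Q$ of real polynomials, of degree at most $C(\log p)^2$, such that $Q(\Psi_0,\Psi_1,\Psi_2)=\Psi_0^K$ for all $\Theta$, and*
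$$
\|Q(Z)\|\le50p^2\,252^K\qquad\text{whenever }\rho(Z)\le1.
$$

**Lemma 3.4.** *If $\delta$ and $c_0C_*$ are smaller than an absolute constant, then $\mathbb E\rho(Z^*)^N\le1$.*

#### 3.1.3. Proof of Proposition 3.1

Take $\Sigma_\theta$ from Lemma 3.1. The data matrix has the law of $\sqrt L\,O(z_1,\dots,z_p)^T$. Two matrices with the same Gram matrix differ by an orthogonal factor on the left. So the conditional law of the data given the rows depends only on $G$, and it suffices to compare the laws of $G$ at $\theta=0$ and $\theta=1$.

Let $Q_j$ be the homogeneous part of degree $j$ of the matrix in Lemma 3.3. We have $Q_j(Z)=\frac1{2\pi}\int_0^{2\pi}Q(e^{ix}Z)e^{-ijx}dx$. By homogeneity of $Q_j$ and $\rho$,
$$
\|Q_j(Z)\|\le50p^2\,252^K\rho(Z)^j\qquad\text{for all }Z.
$$
Since $N\ge cp/(\log p)^4$, every degree $j$ that occurs satisfies $2j\le N$. Lemma 3.4 then gives $\mathbb E\rho(Z^*)^{2j}\le1$.

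Apply Lemma 3.2 to each entry of each $Q_j$, sum over $j$, and use $\|\cdot\|_F\le p\|\cdot\|$. This produces a random matrix $U$, depending only on the background rows, with
$$
\mathbb E\big[Ue^{i\operatorname{tr}(\Theta G_b)/2}\big]=\Psi_0^K\,\mathbb Ee^{i\operatorname{tr}(\Theta G_b)/2},\qquad \mathbb E\|U\|_F\le p^4\,252^K. \tag{3.4}
$$

Let $\mathcal L_\theta(\Theta)=\mathbb E_\theta e^{i\operatorname{tr}(\Theta G)/2}$. Iterating (3.3) gives
$$
\Psi_t=\sum_{j=1}^Kt^{j-1}\Psi_0^j+t^K\Psi_0^K\Psi_t .
$$
By Lemma 3.1, $\sum_a\dot t_at_a^{j-1}=0$ for $j\le K$ and almost every $\theta$. Hence, by (3.2),
$$
\frac{d\mathcal L_\theta}{d\theta}
=\frac12\sum_a\dot t_a\,t_a^K\operatorname{tr}(\Psi_0^K\Psi_{t_a})\,\mathcal L_\theta
=\frac12\sum_a\dot t_a\,t_a^K\,\mathbb E_\theta\big[\operatorname{tr}(U\xi_a)e^{i\operatorname{tr}(\Theta G)/2}\big].
$$
The second equality uses (3.2), (3.4) and the independence of the moving rows from the background.

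By uniqueness of Fourier transforms, the difference of the two laws of $G$ is the signed measure
$$
\frac12\int_0^1\sum_a\dot t_a\,t_a^K\,\mathbb E_\theta\big[\operatorname{tr}(U\xi_a)\mathbf 1\{G\in\cdot\}\big]\,d\theta .
$$
Since $\|\Omega_t^{-1}\|\le2L$, we have $\mathbb E\|\xi_a\|_F\le2L\sqrt{m^2+m}\le p^3$. The total variation of the signed measure is therefore at most
$$
p^2\cdot t_*^K\cdot p^4\,252^K\cdot p^3\le p^9e^{-K}\le1/p.\qquad\square
$$

#### 3.1.4. Proofs of Theorem 1.2 and of the lower bound in Theorem 1.1

Conjugation by $O$ changes neither the ESD nor (1.5). Under the conclusion of Proposition 3.1, the triangle inequality shows that the two Haar-averaged risks of any estimator add up to at least $(1-1/p)\,d_{BL}(F^{\Sigma_0},F^{\Sigma_1})$. Its maximal risk over $\mathcal G_q$ is thus at least $c\sqrt\ell/\log p$. It remains to check (3.1). We use $N\ge c_1p/\ell^q$, where $c_1\in(0,1)$ is absolute.

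*Theorem 1.1.* Put $Y_0=0$. Under $\mathcal G_q$, the vectors $\sqrt n(Y_i-Y_{i-1})$ are jointly Gaussian with covariance $I_n\otimes\Sigma+n\sigma^2T_n\otimes I_p$. Here $T_n$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Diagonalizing $T_n$ turns the data, without loss of information, into $n$ independent vectors $N(0,\Sigma+d_jI)$ with
$$
d_j=4n\sigma^2\sin^2\frac{(2j-1)\pi}{4n+2}\ge\frac{4\sigma^2j^2}{9n}.
$$
Take $\ell=\min\{\ell_*,(\log p)^2\}$. Then $y^2\ge\ell^{1+3q/2}$, so
$$
\omega\le Cn/N^2\le C\ell^{2q}/y^2\le C\ell^{q/2-1}.
$$

*Theorem 1.2.* Now $d_j=v\ge2\sigma^2n/k^2$ for all $j\le m$, and $m\le n/(2k)$.

If $k\le k_*$, then $\ell_k=(p/k)^{2/(2+q)}\ge1$. Take $\ell=\min\{\ell_k,(\log p)^2\}$. Either $m\le N$ and $\omega=0$, or
$$
\omega\le m/(Nv)\le Ck\ell^q/p\le C\ell^{q/2-1}.
$$

If $k>k_*$, then $\ell_k=(pk/n)^{1/q}$. When $c_1\ell_k\ge1$, take $\ell=\min\{c_1\ell_k,(\log p)^2\}$. Then $N\ge n/k\ge m$, so $\omega=0$. When $c_1\ell_k<1$, the claim follows from the lower bound in Theorem 1.1, because $\ell_*\ge1$. $\square$

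### 3.2. The upper bound

We work in the setting of Section 2.

**Lemma 3.5.** *There is $\vartheta>0$, depending only on $\kappa$, such that uniformly over $\mathcal P_q$,*
$$
\mathbb P\big(\operatorname{Res}(F^\Sigma)>p^{-10\vartheta}\big)\le p^{-\vartheta},\qquad \mathbb E|\widehat\zeta-\zeta|\le p^{-\vartheta}.
$$

**Lemma 3.6.** *If $H,H'\in\mathcal H$ both have residual at most $p^{-10\vartheta}$, then $d_{BL}(H,H')\le C\sqrt\ell/\log p$.*

By construction, $\operatorname{Res}(\widehat H)\le\operatorname{Res}(F^\Sigma)$. The two lemmas therefore give
$$
\mathbb E\,d_{BL}(\widehat H,F^\Sigma)\le C\sqrt\ell/\log p+2p^{-\vartheta}.
$$
Since $\widehat\zeta\le M$ and $F^\Sigma$ has mean one,
$$
d_{BL}(\widehat F,F^{\mathrm{ICV}})\le M\,d_{BL}(\widehat H,F^\Sigma)+|\widehat\zeta-\zeta|.
$$
As $\ell\ge1$, the terms of order $p^{-\vartheta}$ are negligible. This completes the proof of Theorem 1.1. $\square$

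## 4. Conclusion

Under Assumption A and for $p\ge\sqrt n$, we have shown the following.

- When only the trace and a polynomial norm bound constrain the spectrum, the dimension in Xia and Zheng's problem can be raised from order $\sqrt n$ to $o(\sqrt n(\log n)^{5/2})$, and no further.
- A bounded $q$th spectral moment, $1\le q\le2$, changes the exponent to $1+3q/2$. In each case the minimax risk is determined up to constants.
- Whenever consistent estimation is possible, a single pre-averaging window, with a separate estimate of the scale, attains this risk. For $q<2$ and $p/\sqrt n\to\infty$, that window must be of smaller order than $\sqrt n$.

## Appendix A. Proofs of Lemmas 3.1–3.6

### Proof of Lemma 3.1

*Main levels.* Let $k_0=\lceil\sqrt\ell\,\rceil$. Let $J$ be the probability density on $[0,\pi]$ proportional to $(\sin(k_0\varphi/2)/\sin(\varphi/2))^6$. It is a cosine polynomial of degree $3(k_0-1)<K$, and
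$$
J(\varphi)\le Ck_0\min\{1,(k_0\varphi)^{-6}\},\qquad J\ge ck_0\ \text{ on }[0,2/k_0]. \tag{A.1}
$$
Put $f_\theta(\varphi)=J(\varphi)(1+\frac\theta2\cos2K\varphi)$. For $0\le j\le K$, the integral $\int_0^\pi\cos(j\varphi)f_\theta\,d\varphi$ does not depend on $\theta$. In particular, $f_\theta$ is a probability density.

For $a=1,\dots,R_0$, let $\varphi_a(\theta)$ be the quantile of $f_\theta$ of order $(a-1)/R_0$. It is continuous in $\theta$. The distribution function is affine in $\theta$, so $\varphi_a$ is either injective or constant, and hence monotone. For a continuous function $f$ on $[0,\pi]$ with total variation $V(f)$,
$$
\Big|\sum_af(\varphi_a(\theta))-R_0\int ff_\theta\Big|\le V(f). \tag{A.2}
$$
Define $e(\theta)\in\mathbb R^K$ by $e_j(\theta)=\sum_a[\cos j\varphi_a(\theta)-\cos j\varphi_a(0)]$. By (A.2), $|e(\theta)|\le4K^{3/2}$.

*Correcting levels.* Consider the map $\mathcal T(\psi)=(\sum_{l=1}^K\cos j\psi_l)_{j\le K}$ near the point $\psi_l^0=l\pi/(K+1)$. The matrix $(\sin j\psi_l^0)$ is $\sqrt{(K+1)/2}$ times an orthogonal matrix, so $\|\mathcal T'(\psi^0)^{-1}\|\le1$. Also, $\mathcal T'$ is $K^3$-Lipschitz. By the contraction principle, $\mathcal T$ has a $2$-Lipschitz local inverse on the ball of radius $K^{-3}/4$ around $\mathcal T(\psi^0)$.

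Let $R=\lfloor r/K\rfloor$, so that $R\ge cp/(\log p)^5$. We can then define $\psi(\theta)$ by
$$
\mathcal T(\psi(\theta))=\mathcal T(\psi^0)-e(\theta)/R .
$$

In addition to the background, give $R_0$ indices the levels $t_*\sin^2(\varphi_a/2)$. For each $l\le K$, give $R$ further indices the level $t_*\sin^2(\psi_l/2)$. Since $\sin^{2j}(\varphi/2)$ is a cosine polynomial of degree $j$, the first $K$ power sums of the levels are constant.

The main levels have total variation at most $R_0$ altogether. The correcting levels have total variation at most $2\sqrt K\sum_jV(e_j)\le2\pi K^{5/2}R_0$. The sum is below $p^2$. After a reparametrization proportional to arc length, the path is Lipschitz.

*Remaining levels.* At most $2R_0+3r\le7p/16$ indices have been used. For $b\in\{1,q\}$, their contribution to $\sum_a(Lt_a)^b$ is at most
$$
R_0\int\big(c_0k_0^2\varphi^2\big)^bf_\theta\,d\varphi+3r(2c_0\ell)^b\le Cc_0p .
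$$
Here we used (A.1) and the fact that the $\varphi_a$ are left endpoints of intervals of mass $1/R_0$.

Take $c_0$ so small that this bound is at most $p/10$. Give the unused indices a common level such that $\sum_aLt_a=p/2$. This level is nonnegative, constant in $\theta$, and at most $1/L$. It follows that $\sum_a(Lt_a)^q\le0.6p$. The inequality $(\frac12+x)^q\le\frac12+2x^q$ now gives (1.5).

*Separation.* Let $\chi(x)=(\frac12-|x-\frac32|)_+$. Define a function $f$ of $\lambda=\frac12+Lt_*\sin^2(\varphi/2)$ by
$$
f(\lambda)=\frac{k_0}K\chi(k_0\varphi)\cos2K\varphi,
$$
and set $f=0$ for other values of $\lambda$. On its support, $d\lambda/d\varphi\ge cc_0k_0$. Hence $\|f\|_\infty\le1$, $\mathrm{Lip}(f)\le C/c_0$ and $V(f)\le C$. By (A.1) and $K/k_0\ge5$,
$$
\int f\,(f_1-f_0)\,d\varphi=\frac{k_0}{2K}\int\chi(k_0\varphi)\cos^2(2K\varphi)J(\varphi)\,d\varphi\ge\frac{ck_0}K .
$$
The correcting indices change $\operatorname{tr}f(\Sigma_\theta)$ by at most $C\ell R\sqrt K\,|\psi(1)-\psi^0|\le C\ell K^2$. With (A.2), we obtain
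$$
\operatorname{tr}f(\Sigma_1)-\operatorname{tr}f(\Sigma_0)\ge cR_0k_0/K-C\ell K^2\ge cp\sqrt\ell/\log p.\qquad\square
$$

### Proof of Lemma 3.2

Suppose first that $Q$ is homogeneous of degree $j_t$ in $Z_t$ for each $t$. Let $\widetilde Q$ be its polarization, which is multilinear in $j_0+j_1+j_2$ matrices and symmetric within each of the three groups. Let $U_Q$ be the average of $\widetilde Q(\xi_{a_1},\xi_{a_2},\dots)$ over all choices of $j_t$ distinct background rows of level $t$, for $t=0,1,2$. The stated identity follows from (3.2) and independence.

The $\xi_a$ are centered, so terms that use different sets of rows are orthogonal. If $\varsigma$ is the second moment of one term, then
$$
\mathbb EU_Q^2=\varsigma\prod_t\binom{R_t}{j_t}^{-1}\le\varsigma\prod_tj_t!\Big(\frac2{R_t}\Big)^{j_t}.
$$
The covariance of $Z_t^*$ is $2/R_t$ times that of a $\xi_a$ of level $t$. So the right-hand side is the second moment of the projection of $Q(Z^*)$ on the Hermite polynomials of total degree $j_0+j_1+j_2$.

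A general homogeneous $Q$ is a sum of such parts, all of the same total degree. Their weights are mutually orthogonal, and so are their Hermite projections. Adding the bounds, and using that a projection does not increase the second moment, gives the claim. $\square$

### Proof of Lemma 3.3

At $Z=(\Psi_0,\Psi_1,\Psi_2)$, the two upper blocks of (3.3) give, for $t=1,2$,
$$
(I+tA_t)B_0=B_t(I-tS),\qquad (I+tA_t)A_0=A_t-tB_tB_0^T. \tag{A.3}
$$
The first identity says that $B_t=(I+tA_t)B_0+tB_tS$. Substituting this into the second yields
$$
(I+tA_t)(A_0+tB_0B_0^T)=A_t-t^2B_tSB_0^T. \tag{A.4}
$$
This is the reason for having two nonzero background levels: the two instances of (A.4) determine $A_0$ and $B_0B_0^T$ separately.

With $h=\lceil3\log_2p\rceil$, define polynomials in a general triple $Z$ by
$$
\beta=\sum_{j=0}^{h-1}(-A_1)^jB_1(I-S)+(-A_1)^hB_0,
$$
$$
\alpha_t=\sum_{j=0}^{h-1}(-tA_t)^j\big(A_t-t^2B_tS\beta^T\big)+(-tA_t)^h\big(A_0+tB_0B_0^T\big).
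$$
By (A.3) and (A.4), at $Z=(\Psi_0,\Psi_1,\Psi_2)$ we have exactly
$$
\beta=B_0,\qquad 2\alpha_1-\alpha_2=A_0,\qquad \alpha_2-\alpha_1=B_0B_0^T. \tag{A.5}
$$

Now let $Z$ be any triple with $\rho(Z)\le1$. Then $\beta=\mathcal NB_1(I-S)+\mathcal E$, with $\|\mathcal N\|\le2$ and $\|\mathcal E\|\le1$. This gives $\|\beta\|\le5p$ and $\|\beta S\|\le5$. The identities
$$
B_tS\beta^T=\big(B_tSB_1^T-(B_tS)(B_1S)^T\big)\mathcal N^T+B_tS\mathcal E^T,
$$
$$
\beta S\beta^T=\mathcal N\big(B_1S\beta^T-(B_1S)(\beta S)^T\big)+\mathcal E(\beta S)^T
$$
give $\|B_tS\beta^T\|\le5$ and $\|\beta S\beta^T\|\le25$. For $j\ge2$ we can write $\beta S^j\beta^T=(\beta S)S^{j-2}(\beta S)^T$. Consequently,
$$
\|\beta S^j\beta^T\|\le25\quad(j\ge1),\qquad \|\alpha_t\|\le2(\tfrac14+20)+2^{-h}(p+2p^2)\le42 .
$$

Each of the four blocks of $Z_0^K$ is a sum of $2^{K-1}$ products, indexed by the walks of length $K$ on the two sets of coordinates. Cut each walk whenever it visits the first set. Apart from $S^K$, each product then consists of

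- at most $K$ factors of the form $A_0$ or $B_0S^jB_0^T$ with $j\ge0$;
- possibly an initial factor $S^jB_0^T$ and a final factor $B_0S^j$.

Define $Q$ by replacing each factor $A_0$ by $2\alpha_1-\alpha_2$, each factor $B_0B_0^T$ by $\alpha_2-\alpha_1$, and $B_0$ by $\beta$ in all the other factors.

By (A.5), $Q(\Psi_0,\Psi_1,\Psi_2)=\Psi_0^K$. The degree of $Q$ is at most $K(2h+3)$. When $\rho(Z)\le1$, each inner factor has norm at most $126$ and each end factor has norm at most $5p$. Hence
$$
\|Q(Z)\|\le4\cdot2^{K-1}\cdot126^K\cdot25p^2=50p^2\,252^K.\qquad\square
$$

### Proof of Lemma 3.4

Write $[P]=\max\{\|P\|,\|P\|_F/\sqrt N\}$. In this proof $C$ is absolute. By Lemma B.1, for deterministic real matrices $P,P'$,
$$
\big\|\,[P\Gamma_tP']\,\big\|_{L^{2N}}\le C\sqrt N\,[P]\,[P']. \tag{A.6}
$$

For $t=1,2$ we have $\|\Omega_t^{-1/2}\|\le1$. The first $N$ rows of $\Omega_t^{-1/2}$ thus form a matrix $P$ with $[P]\le1$. Hence the blocks of $Z_t^*$ satisfy, in $L^{2N}$ norm,
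$$
\|A_t\|\le C\sqrt\delta,\qquad [B_tP']\le C\sqrt\delta\,[P']\quad\text{for deterministic }P'. \tag{A.7}
$$

Let $P_0$ consist of the rows of $D^{-1/2}$ with index above $N$. Then $[P_0]^2\le L\omega$ and $S=\sqrt{2/R_0}\,P_0\Gamma_0P_0^T$. By (3.1),
$$
L\omega\sqrt{N/p}\le c_0C_* .
$$
So (A.6) gives $[S]\le Cc_0C_*$ in $L^{2N}$. Conditioning on $\Gamma_0$ and using (A.7) gives the same bound for $\|B_tS\|$.

Next,
$$
B_tSB_1^T=\sqrt{2/R_0}\,(B_tP_0)\Gamma_0(B_1P_0)^T .
$$
Condition on $\Gamma_1,\Gamma_2$ and apply (A.6). Then apply the Cauchy–Schwarz inequality and (A.7). The $L^N$ norm of $\|B_tSB_1^T\|$ is at most $C\sqrt{N/p}\,\delta L\omega\le Cc_0C_*$.

Finally, each $\|Z_t^*\|$ has $L^N$ norm at most $CL(\sqrt m+\sqrt N)/\sqrt r=o(p)$. Therefore
$$
\|\rho(Z^*)\|_{L^N}\le C\big(\sqrt\delta+(c_0C_*)^{1/3}\big)+o(1)\le1.\qquad\square
$$

### Proof of Lemma 3.5

Let $\alpha=(1-\kappa)/4$. Write $a\lessapprox b$ if $a\le p^{C\vartheta}b$ for large $p$, with an absolute constant $C$. This notation absorbs powers of $\log p$, and in particular $p/m$, $v$ and $s$. In Steps 2–4, $z$ satisfies $|z|\le2p^\vartheta$ and $\Im z\ge p^{-\vartheta}/2$.

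*Step 1: quadratic forms.* We can write $\widetilde Y_i=\Lambda u_i+\sqrt v\,e_i+b_i$, where
$$
u_i=h_k^{-1/2}\int\pi_i\gamma\,dW,\qquad b_i=h_k^{-1/2}\int\pi_i\mu\,dt .
$$
The function $\pi_i$ is a deterministic step function with values in $[0,1]$. It is supported in $[2(i-1)k/n,2ik/n]$ and satisfies $\int\pi_i^2=h_k$. The vector $e_i$ has i.i.d. standardized entries with bounded fourth moment, and $|b_i|^2\le Cp/m$. Put
$$
w_i=h_k^{-1}\int\pi_i^2\gamma^2dt\in[1/M,M],\qquad
x_i=w_i^{-1/2}(\Lambda u_i+\sqrt v\,e_i)+(s-v/w_i)^{1/2}\eta_i .
$$
Let $T=\Sigma+sI$, and let $x_1',\dots,x_m'$ be i.i.d. $N(0,T)$, independent of everything else.

Let $A$ be complex symmetric with $\|A\|\le1$. Suppose it is measurable with respect to $\mathcal F_{2(i-1)k/n}$, the $(e_l,\eta_l)_{l<i}$ and the $x_l'$. Put $A'=\Lambda^TA\Lambda$. If $u_i(t)$ denotes the running integral, Itô's formula gives
$$
u_i^TA'u_i-w_i\operatorname{tr}A'=2\int u_i(t)^TA'\,du_i(t).
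$$
The $L^2$ norm of the right-hand side is at most $2M\|\Sigma\|_F\le Cp^{1-2\alpha}$, since $\|A'\|_F\le\|\Sigma\|_F$ and $\|\Sigma\|_F^2\le Mp^{1+\kappa}$.

By Lemma B.2 and independence, the centered quadratic forms in $e_i$ and $\eta_i$, and the three cross terms, have $L^2$ norm at most $C\sqrt p$. Hence
$$
\big\|x_i^TAx_i-\operatorname{tr}AT\big\|_{L^2}\lessapprox p^{1-2\alpha}. \tag{A.8}
$$
The same bound holds for $x_i'$. Taking $A=I$ in these estimates also gives $\|\widehat w_i-w_i\|_{L^2}\lessapprox p^{-2\alpha}$ and $\mathbb E|\widetilde Y_i|^4\lessapprox p^2$.

*Step 2: estimated weights.* We have
$$
|\widehat x_i-x_i|\le C|\widehat w_i-w_i|\,\big(|\widetilde Y_i|+\sqrt s\,|\eta_i|\big)+C|b_i|.
$$
As $|\widehat w_i-w_i|\le M$, the Cauchy–Schwarz inequality gives $\mathbb E|\widehat x_i-x_i|^2\lessapprox p^{1-2\alpha}$.

Define $g$ and $g'$ like $\widehat g$, from the $x_i$ and the $x_i'$ respectively, and let $\mathbf X=(x_1,\dots,x_m)$. By the resolvent identity,
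$$
\mathbb E|\widehat g-g|\le\frac{\mathbb E\big[\|\widehat X-\mathbf X\|_F(\|\widehat X\|_F+\|\mathbf X\|_F)\big]}{m^2(\Im z)^2}\lessapprox p^{-\alpha}.
$$

*Step 3: Lindeberg replacement.* The resolvent
$$
\mathcal R_i=\Big(\frac1m\sum_{l<i}x_lx_l^T+\frac1m\sum_{l>i}x_l'x_l'^T-zI\Big)^{-1}
$$
has the measurability required in Step 1. By Lemma B.2, adding $xx^T/m$ inside the inverse changes the trace by $-x^T\mathcal R_i^2x/(m+x^T\mathcal R_ix)$. This ratio has modulus at most $1/\Im z$, and its denominator has modulus at least $m\Im z/|z|$.

By (A.8), its values at $x=x_i$ and $x=x_i'$ differ by $\lessapprox p^{-2\alpha}$ in $L^1$. These differences telescope to $m(g-g')$. So $\mathbb E|g-g'|\lessapprox p^{-2\alpha}$.

*Step 4: the equation.* Let $\tau_1,\dots,\tau_p$ be the eigenvalues of $T$. The matrix that defines $g'$ can be written as $m^{-1}\sum_a\tau_a\mathbf g_a\mathbf g_a^T$, with $\mathbf g_a$ i.i.d. $N(0,I_m)$. Let $\mathcal R^{(a)}$ be its resolvent with the $a$th term removed, and let $g_a=\mathbf g_a^T\mathcal R^{(a)}\mathbf g_a/m$. The Sherman–Morrison formula and Lemma B.2 give
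$$
1+zg'=\frac1m\sum_a\frac{\tau_ag_a}{1+\tau_ag_a},\qquad \mathbb E|g_a-g'|\le\frac C{\sqrt m\,\Im z}.
$$
Both $zg_a$ and $z\widehat g$ have nonnegative imaginary part. So $|1+\tau_ag_a|$ and $|1+\tau_a\widehat g|$ are at least $\Im z/|z|$. Since $\sum_a\tau_a=p(1+s)$, the analytic function
$$
\varrho(z)=1+z\widehat g-\frac1m\sum_a\frac{\tau_a\widehat g}{1+\tau_a\widehat g}
$$
satisfies $\mathbb E|\varrho(z)|\lessapprox p^{-\alpha}$. The mean value property on discs of radius $p^{-\vartheta}/2$ then gives $\mathbb E\sup_{\mathcal D}|\varrho|\lessapprox p^{-\alpha}$.

A direct computation shows that $\Phi_{F^\Sigma}(\widehat u)-z=\widehat u\,\varrho$. The average eigenvalue of $\widehat X^T\widehat X/m$ has expectation at most $C(1+s)p/m$. Outside an event of probability $p^{-\vartheta}/2$, at least half of the eigenvalues are therefore at most $2p^{2\vartheta}$. In that case $|\widehat u|\le1/\Im\widehat g\lessapprox1$ on $\mathcal D$. Markov's inequality gives the first claim when $\vartheta$ is a small enough multiple of $\alpha$.

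*Step 5: the scale.* Compare the $l$th summand in $\widehat\zeta$ with $\int_{i_{l-1}/n}^{i_l/n}\gamma^2dt$. As in Step 1, the error has three parts. In $L^1$, the martingale part is at most $Cp^{-2\alpha}/n_0$, the terms involving the noise are at most $Cp^{-1/2}$, and the remaining drift terms are at most $Cn_0^{-3/2}$. The omitted first interval contributes at most $M/n_0$. Hence $\mathbb E|\widehat\zeta-\zeta|\le C(p^{-2\alpha}+p^{-1/8})$. $\square$

### Proof of Lemma 3.6

Write $\tau=\lambda+s$ and $I_H(u)=\frac pm\int\tau^2|u-\tau|^{-2}dH$. For $u,u'\in\mathbb C^+$,
$$
\Im\Phi_H(u)=\big(1-I_H(u)\big)\Im u, \tag{A.9}
$$
$$
\Phi_H(u)-\Phi_H(u')=(u-u')\Big(1-\frac pm\int\frac{\tau^2\,dH}{(u-\tau)(u'-\tau)}\Big). \tag{A.10}
$$

*Stability on a parabola.* Let $b=C_1\sqrt\ell$ with $C_1\ge1$. Let $u=s+(x+ib)^2$, where $p^{-\vartheta/4}\le x\le p^{\vartheta/4}$. Then
$$
|u-\tau|^2=|\sqrt\lambda-x-ib|^2\,|\sqrt\lambda+x+ib|^2\ge b^2(\lambda+b^2).
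$$
Since $1\le q\le2$, we have $\lambda^2/(b^2(\lambda+b^2))\le(\lambda/b^2)^q$. By (2.1), for $C_1$ large enough,
$$
I_H(u)\le\frac{2p}m\Big(\frac M{b^{2q}}+\frac{s^2}{b^4}\Big)\le C\Big(\frac{\ell^q}{b^{2q}}+\frac{\ell^2}{b^4}\Big)\le\frac14 .
$$
The same holds for $H'$.

Put $z=\Phi_H(u)$. By (A.9), $\Im z\ge xb$. Also $|z|\le|u|\big(1+p(1+s)/m\big)$. So $z\in\mathcal D$.

Let $\widehat u=\widehat u(z)$ and $\epsilon=p^{-10\vartheta}$. Both $\Phi_H(\widehat u)$ and $\Phi_{H'}(\widehat u)$ lie within $\epsilon<\Im z$ of $z$. So (A.9) forces $I_H(\widehat u)<1$ and $I_{H'}(\widehat u)<1$. By the Cauchy–Schwarz inequality, the last factor in (A.10) at $u'=\widehat u$ has modulus in $[\frac12,\frac32]$, for both $H$ and $H'$.

Applying (A.10) to $H$ gives $|u-\widehat u|\le2\epsilon$. Applying it to $H'$ then gives
$$
4\epsilon\ge|\Phi_H(u)-\Phi_{H'}(u)|=\frac pm|u|^2\,\Big|\int\frac{d(H-H')(\lambda)}{\lambda-(x+ib)^2}\Big|. \tag{A.11}
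$$

*Cauchy deconvolution.* Let $\Upsilon$ be a symmetric random variable with $\Upsilon^2\sim H$, so that $\mathbb E\Upsilon^2=1$. The sum of $\Upsilon$ and an independent Cauchy variable of scale $b$ has the even density
$$
f(x)=\frac1\pi\Im\int\frac{x+ib}{\lambda-(x+ib)^2}\,dH(\lambda).
$$
Define $\Upsilon'$ and $f'$ from $H'$ in the same way.

By (A.11) and $|u|\ge2xb$, we have $|f-f'|\le Cp^{-9\vartheta}$ for $p^{-\vartheta/4}\le|x|\le p^{\vartheta/4}$. Both densities are bounded by $1$, and both give mass at most $Cbp^{-\vartheta/4}$ to $\{|x|>p^{\vartheta/4}\}$. Thus $\|f-f'\|_{L^1}\le p^{-\vartheta/5}$. Consequently,
$$
\big|\mathbb Ee^{it\Upsilon}-\mathbb Ee^{it\Upsilon'}\big|\le e^{b|t|}p^{-\vartheta/5}\le p^{-\vartheta/10}
\qquad\text{for }|t|\le\Xi:=\frac{\vartheta\log p}{10b}.
$$

If $\Xi<1$, the lemma is trivial. Otherwise, let $\eta$ be independent of $\Upsilon,\Upsilon'$, with density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$.

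The densities of $\Upsilon+\eta/\Xi$ and $\Upsilon'+\eta/\Xi$ differ pointwise by at most $\Xi p^{-\vartheta/10}$, and both variables have bounded second moments. Splitting at $|x|=p^{\vartheta/30}$ shows that their total variation distance is at most $Cp^{-\vartheta/15}\log p$. Finally, $\mathbb E|(\Upsilon+\eta/\Xi)^2-\Upsilon^2|\le C/\Xi$, and likewise for $\Upsilon'$. Therefore
$$
d_{BL}(H,H')\le C/\Xi+Cp^{-\vartheta/15}\log p\le C\sqrt\ell/\log p.\qquad\square
$$

## Appendix B. Standard facts

**Lemma B.1** (Chevet–Gordon inequality and Gaussian concentration; see Halko, Martinsson and Tropp, 2011, Section 10). *Let $\Gamma$ have i.i.d. $N(0,1)$ entries, and let $P,P'$ be deterministic real matrices. Then*
$$
\mathbb E\|P\Gamma P'\|\le\|P\|_F\|P'\|+\|P\|\|P'\|_F,\qquad \mathbb E\|P\Gamma P'\|_F^2=\|P\|_F^2\|P'\|_F^2 .
$$
*For $j\ge1$, each of the two norms of $P\Gamma P'$ deviates from its mean by at most $C\sqrt j\,\|P\|\|P'\|$ in $L^j$.*

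**Lemma B.2** (see Silverstein and Bai, 1995, and Bai and Silverstein, 1998). *Let $S$ be real nonnegative definite, $z\in\mathbb C^+$, $\mathcal R=(S-zI)^{-1}$, and let $x$ be a real vector. Then $\Im(z\,x^T\mathcal Rx)\ge0$, $|1+x^T\mathcal Rx|\ge\Im z/|z|$, and*
$$
\operatorname{tr}(S+xx^T-zI)^{-1}-\operatorname{tr}\mathcal R=-\frac{x^T\mathcal R^2x}{1+x^T\mathcal Rx}
$$
*has modulus at most $1/\Im z$. If $e$ has i.i.d. centered entries of unit variance and $A$ is deterministic, then $\mathbb E|e^TAe-\operatorname{tr}A|^2\le C\,\mathbb E(e_1^4)\,\|A\|_F^2$.*

## References

- Arizmendi, O., Tarrago, P. and Vargas, C. (2020). Subordination methods for free deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.* **56**. arXiv:1711.08871.
- Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* **26** 316–345.
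- El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* **36** 2757–2790.
- Fanizza, M., O'Donnell, R. and Wadhwa, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
- Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* **5** 225–242.
- Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* **53** 217–288.
- Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* **119** 2249–2276.
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.
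- Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. *Proc. SODA 2014*.
- Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54** 175–192.
- Wang, Q. (2026). A unified complexity framework for quantum property testing. arXiv:2608.02600.
- Xia, N. and Zheng, X. (2014). On the inference about the spectra of high-dimensional covariance matrix based on noisy observations. arXiv:1409.2121.
- Xia, N. and Zheng, X. (2018). On the inference about the spectral distribution of high-dimensional covariance matrix based on high-frequency noisy observations. *Ann. Statist.* **46** 500–525.
- Yang, L. F. (2026). Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
- Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. *Ann. Statist.* **39** 3121–3151.
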